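\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newenvironment{pf}{\par\noindent\underline{Proof:} }{\ q.e.d.\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\ord}{ord}

\title{Minimizers of the penalty-barrier function: A sharp dimension bound and a universality theorem for nonconvex quadratic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neuenhofen's method PPD-IPM replaces a nonlinear program on a box by a single penalty-barrier function. Its local analysis relies on the stationary points of this function being isolated. We ask how large and how complicated their set can be for a nonconvex quadratic program in $n$ variables.

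We prove that its dimension is at most $\lfloor n/3\rfloor$, and that global minimizers attain this bound. We then construct, for every nonempty compact real algebraic set $V$, a box-constrained quadratic program with a \emph{unique} solution whose barrier minimizers form two disjoint copies of $V$ for \emph{every} sufficiently small barrier parameter.

Further results are: the barrier raises the worst error-bound exponent from $1$ to $2^{\Theta(n)}$; it makes minimization hard for the existential theory of the reals; Tikhonov regularization removes the degeneracy under linear constraints, but can fail once a single quadratic constraint is present.
\end{abstract}

\section{Introduction}
Our starting point is the program
\begin{equation}\label{eq:NLP}
\min_{x\in[-1,1]^n} f(x)\qquad\text{s.t.}\qquad c(x)=0,
\end{equation}
with $f:\R^n\to\R$ and $c:\R^n\to\R^m$. Put
\[
\Omega:=(-1,1)^n,\qquad B(x):=-\sum_{i=1}^n\log(1-x_i^2),\qquad g(t):=\frac{t}{1-t^2}.
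\]
We apply $g$ to vectors componentwise, so that $\nabla B(x)=2g(x)$. Neuenhofen \cite{PPD} treats \eqref{eq:NLP} by minimizing the \emph{penalty-barrier function}
\begin{equation}\label{eq:phi}
\phi(x):=f(x)+\frac\rho2\,x\T Sx+\frac1{2\omega}\|c(x)\|^2+\tau B(x),\qquad x\in\Omega.
\end{equation}
Here $S$ is symmetric positive definite, the norm is Euclidean, and $\rho,\omega,\tau$ are small fixed parameters.

\paragraph{Local uniqueness}
It is asserted in \cite[Sections 1 and 4.3]{PPD} that small positive parameters make the stationary points of $\phi$ locally unique and the Hessian at a minimizer nonsingular. The second-order convergence of the method is derived from this. We examine the simplest nonconvex case, where $f$ is quadratic and $c$ is affine. Up to a constant, $\phi$ then has the form
\begin{equation}\label{eq:q}
q(x)=\tfrac12x\T Qx+h\T x+\tau B(x),\qquad Q=Q\T .
\end{equation}
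This is the subproblem of \cite{PPD} without the convexity requirement.

On other domains a symmetry easily produces a continuum of minimizers. Examples are radial functions on a ball, and $x_1x_2-\tau\log(x_1x_2)$ on the positive quadrant. A box has only finitely many symmetries, and $B$ is strongly convex, so one might expect the stationary points of $q$ to be isolated. Our question is: \emph{how large can their set be, and what can it look like?}

\paragraph{Results}
The set has dimension at most $\lfloor n/3\rfloor$, and this is sharp for every $n$ (Theorem~\ref{thm:dim}). The set of global minimizers can consist of two copies of any nonempty compact real algebraic set. This happens for fixed data and all small $\tau>0$, although the problem with $\tau=0$ has exactly one solution (Theorem~\ref{thm:univ}). Isolated minimizers can be degenerate to an order exponential in $n$ (Theorem~\ref{thm:flat}), and minimizing $q$ is $\exists\R$-hard (Theorem~\ref{thm:hard}).

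We also settle the assertion of \cite{PPD}. For quadratic programs and given $\omega,\tau$, it holds for all but finitely many $\rho$ (Theorem~\ref{thm:rho}). With one quadratic constraint it can fail for all small $\rho,\omega,\tau$ at once (Theorem~\ref{thm:sphere}).

\subsection{Literature review}
Three lines of work are relevant: the local theory of barrier minimizers, algebraic studies of central paths, and universality constructions.

\bigskip
The local theory goes back to Fiacco and McCormick \cite{FM}. Linearly independent active gradients, second-order sufficiency and strict complementarity give a locally unique path of barrier minimizers. Wright and Orban \cite{WO} weaken the first hypothesis to the Mangasarian--Fromovitz condition. Without strict complementarity they estimate the distance from the barrier minimizers to the solution. Theorem~\ref{thm:univ} shows that in this last situation the minimizers can form manifolds of arbitrary topology, even for a quadratic on a box. Known pathologies of a different kind include barrier minimizers whose limit violates the strong second-order necessary condition \cite{GT}, and non-convergent paths for specially constructed Legendre functions \cite{BP}.

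\bigskip
On the algebraic side, Ho\c{s}ten, Shankar and Torres \cite{HST} study the degree of the central curve for generic convex quadratic programs. The closest work for nonconvex problems is that of Basu and Mohammad-Nezhad \cite{BM}. For polynomial data they give sufficient conditions for finiteness and nondegeneracy of critical points, and for the existence of a path of isolated barrier minimizers. Our results describe what can happen in the absence of such conditions. Functions of the form \eqref{eq:q} with indefinite $Q$ appear in \cite{N2}, under the assumption that the barrier restores convexity. We know of no earlier nontrivial bound on the dimension of their stationary set.

\bigskip
Universality theorems originate with Mn\"ev \cite{Mnev}. The formulation with finitely many disjoint copies follows the theorem of Kapovich and Millson on linkages \cite{KM}. Reducing polynomial equations to additions and squarings is standard in that field, and squaring is expressed through reciprocals in \cite{AAM}. Our basic three-variable example also has an ancestor. Its stationarity equations describe the orbits of period three of an integrable map of McMillan \cite{McM}, and continuous families of stationary states of such lattice equations are known in physics \cite{BOP}.

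\bigskip
In contrast to linkages, quadratic programs are not universal. Their solution sets are finite unions of polyhedra, they satisfy a Lipschitzian error bound \cite{LT}, and their decision problem lies in NP \cite{Vav}. All the complexity found below is thus introduced by the barrier. The main difficulty is that one set of data has to work exactly for a whole interval of values of $\tau$.

\subsection{Structure}
Section~2 constructs quadratic programs whose barrier minimizers carry out exact arithmetic. Section~3 contains the dimension bound, the universality theorem, and the consequences for error bounds and complexity. Section~4 treats the parameter $\rho$. We close with some remarks and open questions.

\section{Quadratic programs built from triangles}
For a \emph{block} of three variables $(t,y,z)$ define
\[
f_1(t,y,z):=ty+yz+zt,\qquad P_\pm:=(1\pm t)(1\pm y)(1\pm z).
\]
Minimizing $f_1$ over the cube is the continuous form of the maximum cut problem for a triangle. For $\tau\ge0$ let
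\[
E_\tau:=\{(t,y,z)\in[-1,1]^3:\ P_+=P_-=2\tau\}.
\]
This set is invariant under permutations of the coordinates. The set $E_0$ consists of the points with one coordinate equal to $1$ and another equal to $-1$. Whenever $\tau=0$, we omit the barrier and minimize over the closed cube.

\begin{lem}[Triangle]\label{lem:tri}
For $0\le\tau<1/2$, the set of global minimizers of $f_1+\tau B$ is $E_\tau$. For $0<\tau<1/2$ the following also hold.
\begin{itemize}
\item[(a)] $E_\tau$ is a simple closed analytic curve in $(-1,1)^3$. It has exactly one point with $t=y>0$, and this point satisfies $\tau<(1-t)^2<2\tau$.
\item[(b)] A point of $(-1,1)^3$ lies in $E_\tau$ if and only if
\begin{equation}\label{eq:sum}
y+z=-2\tau g(t),\qquad yz=\frac{2\tau}{1-t^2}-1.
\end{equation}
\item[(c)] If $1-t^2>2\tau$, then $E_\tau$ has exactly two points with first coordinate $t$, namely $(t,Y,Z)$ and $(t,Z,Y)$ with $Z<0<Y$. The numbers $Y,Z$ are analytic in $t$, and $1-Y\le 2\tau/(1-t)$.
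\end{itemize}
\end{lem}
\begin{pf}
We have $P_++P_-=2+2f_1$ and $B=-\log P_+-\log P_-$. Hence
\[
f_1+\tau B=\Big(\frac{P_+}2-\tau\log P_+\Big)+\Big(\frac{P_-}2-\tau\log P_-\Big)-1 .
\]
Each bracket is minimal exactly when its argument equals $2\tau$. So $E_\tau$ is the set of minimizers as soon as it is nonempty. This is clear for $\tau=0$, and follows from (a) otherwise.

(a) Write $(t,y,z)=(\tanh\theta_1,\tanh\theta_2,\tanh\theta_3)$. Then $P_\pm=e^{\pm\sum\theta_i}/\prod\cosh\theta_i$, so $E_\tau$ is given by
\[
\textstyle\sum\theta_i=0,\qquad\sum\log\cosh\theta_i=-\log(2\tau)>0.
\]
This is a level curve of a strictly convex, coercive, analytic function on a plane, above its minimum value $0$. It meets the ray $\{(\theta,\theta,-2\theta):\theta>0\}$ once. There $-1<z<0$ and $(1-t)^2(1-z)=2\tau$, which gives the bounds.

(b) Add and subtract the two equations $1\pm(y+z)+yz=2\tau/(1\pm t)$.

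(c) The product in \eqref{eq:sum} is negative. So \eqref{eq:sum} determines two real numbers $Z<0<Y$, which are analytic in $t$. From $(1\pm Y)(1\pm Z)=2\tau/(1\pm t)>0$ we obtain $Z>-1$ and $0<1-Y\le2\tau/(1-t)$.
\end{pf}

Now let $x\in\R^{3N}$ consist of $N$ blocks $(t_j,y_j,z_j)$, and put $f_N(x):=\sum_jf_1(t_j,y_j,z_j)$. With a linear system $Ax=b$ we associate
\begin{equation}\label{eq:coupled}
\phi(x)=f_N(x)+\frac1{2\omega}\|Ax-b\|^2+\tau B(x),\qquad
M_\tau:=\{x\in E_\tau^N:\ Ax=b\}.
\end{equation}
This is \eqref{eq:phi} with $\rho=0$. For $0\le\tau<1/2$, Lemma~\ref{lem:tri} gives
\begin{equation}\label{eq:principle}
\phi(x)\ge N\min(f_1+\tau B),\quad\text{with equality if and only if }x\in M_\tau.
\end{equation}
So if $M_\tau$ is nonempty, it is the set of global minimizers for every $\omega>0$.

By \eqref{eq:sum}, for $\tau>0$ a homogeneous relation $\sum_j\beta_jg(t_j)=0$ is equivalent on $E_\tau^N$ to the linear equation $\sum_j\beta_j(y_j+z_j)=0$. This equation does not contain $\tau$. We next show that one such relation expresses squaring. For $r\ge1$ and $s\in(-1,1)$ put
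\[
\ell_r(s):=\frac{2s+1-r}{1+r}\in(-1,1),\qquad
\gamma_r(s):=\frac4{1+r}\,g(\ell_r(s))=\frac1{r-s}-\frac1{1+s}.
\]

\begin{lem}[Squaring]\label{lem:sq}
Let $(\kappa_1,\kappa_2,\kappa_3):=(1,-2,1)$ and $s,u\in(-1,1)$. Then $u=s^2$ if and only if
\begin{equation}\label{eq:sq}
\sum_{k=1}^3\kappa_k\Big(\gamma_k(s)+\gamma_k(-s)-2k\,\gamma_{k^2}(u)\Big)=0.
\end{equation}
\end{lem}
\begin{pf}
We have $\gamma_k(s)+\gamma_k(-s)=2k/(k^2-s^2)-2/(1-s^2)$. Since $\sum\kappa_k=\sum k\kappa_k=0$, the left side of \eqref{eq:sq} equals $2H(s^2)-2H(u)$, where
\[
H(u):=\frac1{1-u}-\frac4{4-u}+\frac3{9-u}.
\]
On $(-1,1)$ we have $4-u>2(1-u)>0$. Therefore $H'(u)>(1-u)^{-2}-4(4-u)^{-2}>0$, and $H$ is injective.
\end{pf}

A \emph{squaring unit} consists of nine blocks and eight linear equations. Seven of the equations require the first coordinates of the blocks to be
\begin{equation}\label{eq:nine}
\ell_k(s),\quad\ell_k(-s),\quad\ell_{k^2}(u)\qquad(k=1,2,3).
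\end{equation}
Here $s=\ell_1(s)$ and $u=\ell_1(u)$ are themselves two of these coordinates. The eighth equation is \eqref{eq:sq} with every $g(t_j)$ replaced by $y_j+z_j$. For blocks in $E_\tau$, $\tau>0$, that satisfy the first seven equations, the eighth says precisely that $u=s^2$. If $|s|\le1/2$ and $u=s^2$, all numbers in \eqref{eq:nine} lie in $[-4/5,4/5]$.

\begin{lem}[Encoding]\label{lem:enc}
Let $F:\R^p\to\R^l$ be a polynomial map and $W\subset\R^p$ be compact. There are a linear system $Ax=b$ on some $\R^{3N}$, a linear map $\pi:\R^{3N}\to\R^p$, and polynomials $T_1,\dots,T_N$ with $|T_j|\le4/5$ on $W$, such that for all $0<\tau<1/2$ and $x\in E_\tau^N$,
\[
Ax=b\iff\text{there is $\xi\in\R^p$ with $F(\xi)=0$ and $t_j=T_j(\xi)$ for all $j$.}
\]
In that case $\xi=\pi(x)$.
\end{lem}
\begin{pf}
Products can be formed from squares by $2ab=(a+b)^2-a^2-b^2$. So there are polynomials $w_1,\dots,w_k$ in $\xi$ with the following properties. For $i\le p$ we have $w_i=\xi_i$. Each later $w_i$ is an affine function of $\xi,w_1^2,\dots,w_{i-1}^2$. Finally, $F$ is an affine function of $\xi,w_1^2,\dots,w_k^2$.

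Choose $\varepsilon>0$ with $|\varepsilon w_i|\le1/2$ on $W$ for all $i$. Take $k$ squaring units with variables $(s_i,u_i)$, and put $\pi(x):=(s_1,\dots,s_p)/\varepsilon$. Add the affine relations for the $w_i$ and the equation $F=0$, after replacing $\xi$ by $\pi(x)$, $w_i$ by $s_i/\varepsilon$, and $w_i^2$ by $u_i/\varepsilon^2$. Let the $T_j$ be the expressions \eqref{eq:nine} at $s=\varepsilon w_i$, $u=\varepsilon^2w_i^2$.

Suppose $x\in E_\tau^N$ solves this system, and put $\xi:=\pi(x)$. Induction on $i$ gives $s_i=\varepsilon w_i(\xi)$ and $u_i=\varepsilon^2w_i(\xi)^2$. Hence $F(\xi)=0$ and $t_j=T_j(\xi)$. Conversely, if these two conditions hold for some $\xi$, then $\xi=\pi(x)$ and all equations hold, by construction and Lemma~\ref{lem:sq}.
\end{pf}

\section{Proof of the main results}

\subsection{Dimension of the stationary set}
We prove a more general statement that is suited to induction. Call an affine subspace $L\subset\C^n\times\C^n$ \emph{isotropic} if its direction space $L_0$ satisfies
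\[
u\T\tilde v=\tilde u\T v\qquad\text{for all }(u,v),(\tilde u,\tilde v)\in L_0.
\]
Define the complex variety
\[
X(L):=\{x\in(\C\setminus\{\pm1\})^n:\ (x,g(x))\in L\}.
\]
The idea is to follow $X(L)$ to infinity. This loses at most one dimension and removes at least three variables.

\begin{lem}[Three variables per dimension]\label{lem:iso}
If $L$ is isotropic, then $\dim X(L)\le n/3$.
\end{lem}
\begin{pf}
We use induction on $n$, the case $n=0$ being trivial. Suppose $d:=\dim X(L)\ge1$, and consider the function field of an irreducible component of dimension $d$. Renumber so that $x_1,\dots,x_d$ is a transcendence basis. Let $\K$ be an algebraic closure of $\C(x_2,\dots,x_d)$.

By the Newton--Puiseux theorem, the Puiseux series in $\zeta$ over $\K$ form an algebraically closed field. So $x_1\mapsto1/\zeta$ extends to an embedding of the function field that fixes $x_2,\dots,x_d$. After replacing $\zeta$ by a power, $x$ and $w:=g(x)$ become vectors of formal Laurent series,
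\[
(x,w)=\sum_k(x^{[k]},w^{[k]})\,\zeta^k,\qquad x^{[k]},w^{[k]}\in\K^n.
\]
Here $x_1$ has a pole, $x_2,\dots,x_d$ are constants, and no $1-x_i^2$ is the zero series. Extend $L$ and $L_0$ to $\K$, which preserves isotropy. Comparing coefficients in the equations of $L$ gives
\begin{equation}\label{eq:coef}
(x^{[0]},w^{[0]})\in L,\qquad(x^{[k]},w^{[k]})\in L_0\quad(k\ne0).
\end{equation}
Write $\ord$ for the order in $\zeta$. Since $w_i=x_i/(1-x_i^2)$, the indices fall into three disjoint classes.
\begin{itemize}
\item $i\in I$ if $x_i$ has a pole, say of order $p_i$. Then $w_i^{[0]}=0$, $w_i$ has no pole, and $\ord(1-x_i^2)=-2p_i$.
\item $j\in J$ if $w_j$ has a pole, say of order $p_j$. Then $x_j^{[0]}=\pm1$ and $\ord(1-x_j^2)=p_j$.
\item $i\in R$ otherwise. Then $x_i^{[0]}\ne\pm1$, $w_i^{[0]}=g(x_i^{[0]})$ and $\ord(1-x_i^2)=0$.
\end{itemize}
Note that $1\in I$ and $2,\dots,d\in R$.

\emph{Step 1: balance of poles.} By \eqref{eq:coef} and isotropy, the residue of $w\T\,dx/d\zeta$ is
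\[
\sum_{k>0}k\Big((w^{[-k]})\T x^{[k]}-(w^{[k]})\T x^{[-k]}\Big)=0.
\]
On the other hand, $-2w\T\,dx/d\zeta$ is the logarithmic derivative of $\prod_i(1-x_i^2)$. Its residue is $\sum_i\ord(1-x_i^2)$. Therefore
\begin{equation}\label{eq:balance}
\sum_{j\in J}p_j=2\sum_{i\in I}p_i .
\end{equation}

\emph{Step 2: $|I|+|J|\ge3$.} By \eqref{eq:balance}, $J$ is nonempty. Suppose $I=\{1\}$ and $J=\{j\}$. Then $p_j=2p_1$, so $w_j$ is the only one of the $2n$ series with a term $\zeta^{-p_j}$. By \eqref{eq:coef}, $(0,e_j)\in L_0$, where $e_j$ is the $j$-th unit vector. Isotropy now gives $x_j^{[k]}=0$ for all $k\ne0$. Hence $x_j$ is the constant $\pm1$, which was excluded.

\emph{Step 3: reduction.} The vector $x_J^{[0]}$ has entries $\pm1$. So
\[
L':=\{(u_R,v_R):\ (u,v)\in L,\ v_I=0,\ u_J=x_J^{[0]}\}
\]
is an affine subspace defined over $\C$. Its direction vectors lift to vectors of $L_0$ with $v_I=0$ and $u_J=0$. For two such vectors, the indices in $I\cup J$ contribute nothing to $u\T\tilde v-\tilde u\T v$. Thus $L'$ is isotropic.

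By \eqref{eq:coef}, $x_R^{[0]}$ is a point of $X(L')$ with coordinates in $\K$. These coordinates include $x_2,\dots,x_d$, which are algebraically independent over $\C$. With the induction hypothesis we conclude
\[
d-1\le\dim X(L')\le|R|/3\le(n-3)/3,
\]
as required.
\end{pf}

\begin{thm}[Sharp dimension bound]\label{thm:dim}
For every symmetric $Q$, every $h$ and every $\tau>0$, the stationary points of \eqref{eq:q} form a semialgebraic set of dimension at most $\lfloor n/3\rfloor$. For every $n$ there is a $Q$ such that, with $h=0$ and for all $0<\tau<1/2$, the global minimizers form a torus of dimension $\lfloor n/3\rfloor$.
\end{thm}
\begin{pf}
The stationary set is $X(L)\cap\Omega$ for $L=\{(x,w):Qx+h+2\tau w=0\}$. This subspace is isotropic because $Q$ is symmetric. The dimension of the real points of a variety is at most its complex dimension, so Lemma~\ref{lem:iso} gives the bound.

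For sharpness, take the objective $f_N$ with $N=\lfloor n/3\rfloor$, and let the remaining variables occur only in the barrier. By Lemma~\ref{lem:tri}, the set of minimizers is $E_\tau^N\times\{0\}$.
\end{pf}

The bound also holds when linear constraints $Ax=b$ are imposed exactly. In that case one uses the isotropic subspace $\{(x,w):Ax=b,\ Qx+h+2\tau w\in\operatorname{range}A\T\}$.

\subsection{Universality}
We call $M\subset\R^n$ a \emph{copy} of $V\subset\R^p$ if some linear map restricts to a bijection $M\to V$ whose inverse extends analytically to a neighbourhood of $V$. A copy is homeomorphic to $V$, and diffeomorphic to it if $V$ is a submanifold.

\begin{thm}[Universality]\label{thm:univ}
Let $V\subset\R^p$ be a nonempty compact real algebraic set. There are a linear system $Ax=b$ and a number $\tau_0>0$ such that the function \eqref{eq:coupled} has the following properties for every $\omega>0$.
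\begin{itemize}
\item[(a)] For $\tau=0$ it has exactly one global minimizer $x^\star$ on the closed cube.
\item[(b)] For every $0<\tau\le\tau_0$ its global minimizers form two disjoint copies of $V$. They converge to $x^\star$ as $\tau\to0$.
\end{itemize}
\end{thm}
\begin{pf}
We encode $V$ at a scale $\delta\approx\sqrt\tau$, which one additional block generates.

\emph{Construction.} Write $V=\{F=0\}$ with $F$ of degree at most $D$. Apply Lemma~\ref{lem:enc} to the polynomial map $(\xi,\delta)\mapsto\delta^DF(\xi/\delta)$ and the compact set
\[
W:=\{(\delta v,\delta):\ v\in V,\ 0\le\delta\le1\}.
\]
This gives blocks $1,\dots,N$, a linear system, polynomials $T_j$, and linear functions $(\xi,\delta):=\pi(x)$. Choose $C\ge0$ with $|T_j(\delta v,\delta)-T_j(0)|\le C\delta$ on $W$ for all $j$. Put
\[
\Lambda:=(2C+13)N+5,\qquad\tau_0:=\frac1{2\Lambda^2}.
\]
Add blocks with indices $N+1,\dots,2N$, and two blocks with indices $0$ and $*$. Extend the linear system by
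\begin{align}
&t_0=y_0,\qquad\delta=1-t_0,\label{eq:u1}\\
&1-t_{N+j}=(C+1)\delta+t_j-T_j(0)\qquad(j=1,\dots,N),\label{eq:u2}\\
&\sum_{j=1}^{2N}(1-y_j)+\sum_{j=N+1}^{2N}(1-t_j)+(1-t_*)+(1-y_*)=\Lambda\delta.\label{eq:u3}
\end{align}
Let $M_\tau$ be the set \eqref{eq:coupled} for the extended system on $2N+2$ blocks. By \eqref{eq:principle} it suffices to determine $M_\tau$. On the closed cube, the terms on the left of \eqref{eq:u3} are nonnegative and their sum is at most $6N+4<\Lambda$. So every solution has $\delta<1$, that is, $t_0=y_0>0$.

\emph{The case $0<\tau\le\tau_0$.} By Lemma~\ref{lem:tri}(a), block $0$ is uniquely determined, and
\[
\tau<\delta^2<2\tau,\qquad\Lambda\delta<1.
\]
For $x\in M_\tau$, Lemma~\ref{lem:enc} shows that $v:=\xi/\delta$ lies in $V$. We now fix $v\in V$ and find all $x\in M_\tau$ with $\xi=\delta v$.

Lemma~\ref{lem:enc} and \eqref{eq:u2} determine $t_1,\dots,t_{2N}$ as polynomials in $v$. They satisfy
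\[
|t_j|\le4/5\quad(j\le N),\qquad\delta\le1-t_j\le(2C+1)\delta<1\quad(N<j\le2N).
\]
Since $\Lambda\ge18$, in both cases $1-t_j^2\ge\delta>2\delta^2>2\tau$. So Lemma~\ref{lem:tri}(c) applies. Equation \eqref{eq:u3} requires $1-y_j\le\Lambda\delta<1$, which selects the point with $y_j>0$. For this point,
\[
1-y_j\le10\tau\le10\delta\quad(j\le N),\qquad1-y_j\le2\tau/\delta\le2\delta\quad(N<j\le2N).
\]
All equations other than \eqref{eq:u3} now hold. The two sums in \eqref{eq:u3} add up to at most $(2C+13)N\delta$. Hence \eqref{eq:u3} takes the form
\[
(1-t_*)+(1-y_*)=\sigma,\qquad5\delta\le\sigma<1,
\]
where $\sigma$ is analytic in $v$.

By Lemma~\ref{lem:tri}(b), with permuted coordinates, block $*$ must satisfy $-2\tau g(z_*)=2-\sigma$. The function $g$ is an increasing analytic diffeomorphism from $(-1,1)$ to $\R$. So this determines $z_*\in(-1,0)$, analytically in $v$. The equation $P_-=2\tau$ then says that $1-t_*$ and $1-y_*$ are the roots of
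\[
X^2-\sigma X+\frac{2\tau}{1-z_*}.
\]
The discriminant is at least $25\delta^2-8\tau>0$. Both roots are positive and their sum is less than $1$, so they lie in $(0,1)$. Either ordering of them gives a point of $E_\tau$, because
\[
(1+t_*)(1+y_*)=\frac{2\tau}{1-z_*}-4\tau g(z_*)=\frac{2\tau}{1+z_*}.
\]
Thus there are exactly two points of $M_\tau$ over $v$, one with $t_*>y_*$ and one with $t_*<y_*$. Both are given by formulas that are analytic near $V$. So $M_\tau$ consists of two disjoint copies of $V$.

\emph{The case $\tau=0$.} The only point of $E_0$ with $t=y>0$ is $(1,1,-1)$. So $\delta=0$, and every term on the left of \eqref{eq:u3} vanishes. The blocks $N+1,\dots,2N$ and $*$ therefore equal $(1,1,-1)$. For $1\le j\le N$ we get $y_j=1$, and \eqref{eq:u2} gives $t_j=T_j(0)\in[-4/5,4/5]$. This forces $z_j=-1$. Hence $M_0$ has at most one point.

Finally, every accumulation point of the sets $M_\tau$ as $\tau\to0$ lies in $M_0$. By compactness of the cube, $M_0$ is a single point $x^\star$, and the sets $M_\tau$ converge to it.
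\end{pf}

Every closed smooth manifold is diffeomorphic to a nonsingular real algebraic set, by the Nash--Tognoli theorem \cite[Chapter 14]{BCR}. So all closed manifolds occur in (b).

For fixed $\omega$, the problem in (a) is a quadratic program with box constraints only. Its active gradients are linearly independent. Second-order sufficiency holds at $x^\star$, since a short step along a nonzero critical direction of nonpositive curvature would give another minimizer. Of the hypotheses of Fiacco and McCormick, only strict complementarity fails, namely in the blocks $(1,1,-1)$.

\subsection{Error bounds and complexity}
The \emph{error-bound exponent} of an isolated stationary point $x^\star$ of $q$ is the infimum of all $\eta>0$ such that
\[
\|x-x^\star\|^\eta\le C\,\|\nabla q(x)\|
\]
holds near $x^\star$ for some $C$. It equals $1$ if the Hessian is nonsingular. For $\tau=0$, the corresponding bound with the projected gradient residual holds with exponent $1$ for every $Q$ \cite{LT}.

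\begin{thm}[Exponential degeneracy]\label{thm:flat}
For $\tau>0$, every isolated stationary point of \eqref{eq:q} has exponent at most $(5^n+1)/2$. For every $k\ge1$ there is a linear system in $n=27k$ variables with the following property. For all $\omega>0$ and $0<\tau\le1/6$, the function \eqref{eq:coupled} has a global minimizer that is an isolated stationary point with exponent at least $2^k$.
\end{thm}
\begin{pf}
Gwo\'zdziewicz \cite{Gw} proved that a real polynomial $G$ of degree $D$ in $n$ variables with an isolated zero $x^\star$ satisfies $|G(x)|\ge c_0\|x-x^\star\|^{(D-1)^n+1}$ near $x^\star$, for some $c_0>0$. Apply this to $G:=\sum_i((1-x_i^2)\partial_iq)^2$. Its degree is at most $6$, and $G\le\|\nabla q\|^2$ on $\Omega$. This gives the upper bound.

For the lower bound we use repeated squaring. Take $k$ squaring units and add the equations $s_{i+1}=u_i$ for $i<k$, and $u_k=0$. On $M_\tau$ all $s_i$ and $u_i$ vanish. Since $1-(4/5)^2>2\tau$, Lemma~\ref{lem:tri}(c) shows that $M_\tau$ is finite and nonempty.

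For $|s|\le1/2$, let $x(s)\in E_\tau^{9k}$ be the point with $s_1=s$ and all $y_j>0$ that satisfies every equation except $u_k=0$. Put $x^\star:=x(0)\in M_\tau$. By \L ojasiewicz's gradient inequality for analytic functions, all stationary points near $x^\star$ have the same value as $x^\star$. They therefore lie in $M_\tau$, so $x^\star$ is isolated.

At $x(s)$ every term of $\phi$ is minimal, except $u_k^2/(2\omega)$, where $u_k=s^{2^k}$. Consequently
\[
\|\nabla\phi(x(s))\|=|s|^{2^k}/\omega,\qquad\|x(s)-x^\star\|\ge|s|,
\]
and the exponent is at least $2^k$.
\end{pf}

This affects PPD-IPM directly. Its subproblem at a point $x$ has gradient $\nabla\phi(x)$ there and is $2\tau$-strongly convex, whichever convexification is used. So the search direction at $x(s)$ has length at most $|s|^{2^k}/(2\tau\omega)$, while the error is at least $|s|$. With bounded step sizes, the ratio of the errors after and before this step tends to $1$ as $s\to0$.

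Recall that $\exists\R$ is the class of problems that reduce in polynomial time to the solvability of polynomial systems over $\R$.

\begin{thm}[Hardness]\label{thm:hard}
Fix a rational $\tau>0$. Given rational $Q$, $h$, $\bar x\in\Omega$ and $\theta\ge0$, it is $\exists\R$-hard to decide whether some $x\in\Omega$ satisfies $q(x)\le q(\bar x)-\theta$.
\end{thm}
\begin{pf}
Multiplying $q$ by a positive rational number, we may assume $\tau=19/200$. It is $\exists\R$-hard to decide whether a system of quadratic equations with integer coefficients has a solution in the unit ball \cite{Sch}. With one slack variable, we may assume that the system $F(\xi)=0$ contains the equation $\|\xi\|^2=1$.

Apply Lemma~\ref{lem:enc} with $W$ the unit sphere. In its proof we may take the polynomials $\xi_i$ and $\xi_i+\xi_j$, and $\varepsilon=1/4$. This produces a rational system $Ax=b$ in polynomial time. By Lemma~\ref{lem:tri}(c), $M_\tau$ is nonempty if and only if $F$ has a zero.

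Let $\omega=1$. Let every block of $\bar x$ be $(0,9/10,-9/10)\in E_\tau$, and put $\theta:=\frac12\|A\bar x-b\|^2$. By \eqref{eq:principle}, $\phi(x)\le\phi(\bar x)-\theta$ holds exactly for $x\in M_\tau$.
\end{pf}

For $\tau=0$ the same problem lies in NP \cite{Vav}.

\section{The effect of the parameter $\rho$}
The examples so far have $\rho=0$. They transfer to any one prescribed $\rho>0$ if we subtract $\frac\rho2x\T Sx$ from $f$. It remains to ask whether fixed data can be degenerate for all small $\rho$.

\subsection{Linear constraints}
For quadratic programs the answer is no. The proof counts stationary points by the chambers of a hyperplane arrangement, an idea of Varchenko \cite{Var}.

\begin{thm}[Regularity for quadratic programs]\label{thm:rho}
Let $f$ be quadratic, $c$ be affine, and $\omega,\tau>0$. For all but finitely many $\rho$, the function $\phi$ has at most $3^n$ stationary points, and its Hessian is nonsingular at each of them.
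\end{thm}
\begin{pf}
Write $\phi$ in the form \eqref{eq:q} with matrix $Q+\rho S$. The stationary points solve the equations
\begin{equation}\label{eq:cubic}
(1-x_i^2)\big((Q+\rho S)x+h\big)_i+2\tau x_i=0\qquad(i=1,\dots,n).
\end{equation}
At a solution no $x_i$ equals $\pm1$, and the Jacobian is $\operatorname{diag}(1-x_i^2)$ times the Hessian.

For large real $\rho$ the matrix $Q+\rho S$ is positive definite. Extend $\phi$ by using $\log|1-x_i^2|$ in the barrier. On each of the $3^n$ chambers cut out by the hyperplanes $x_i=\pm1$, the extension has a positive definite Hessian and tends to $+\infty$ at the boundary and at infinity. So \eqref{eq:cubic} has $3^n$ distinct nonsingular solutions.

The set of $\rho\in\C$ for which \eqref{eq:cubic} has $3^n$ distinct nonsingular complex solutions is constructible, by Chevalley's theorem. It is infinite, so its complement is finite. By B\'ezout's inequality \cite[Section 12.3]{Ful}, the solution set of $n$ equations of degree at most $3$ has at most $3^n$ irreducible components, of all dimensions together. For these $\rho$ there are therefore no further solutions.
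\end{pf}

\subsection{One quadratic constraint}
A constraint on the norm can absorb the Tikhonov term. We take $S=I$, the default choice in \cite{PPD}.

\begin{thm}[Degeneracy for all parameters]\label{thm:sphere}
Consider programs \eqref{eq:NLP} with a quadratic objective, linear constraints, and one constraint $\|x\|^2=r$.
\begin{itemize}
\item[(a)] For every nonempty compact real algebraic set $V$ there are such a program and a $\tau_0>0$ for which the global minimizers of $\phi$ form $24$ disjoint copies of $V$, for all $\rho\in[0,1]$, $\omega\in(0,1]$ and $\tau\in(0,\tau_0]$.
\item[(b)] For every $k\ge1$ there is such a program with $n=459k$ for which some global minimizer of $\phi$ is an isolated stationary point with exponent at least $2^k$, for all $\rho\in[0,1]$, $\omega\in(0,1]$ and $\tau\in(0,1/50]$.
\end{itemize}
\end{thm}
\begin{pf}
Let $Ax=b$ be the system from Theorem~\ref{thm:univ} or Theorem~\ref{thm:flat}, and let $N$ denote its total number of blocks. Assume $\tau\le1/50$. Append $16N$ blocks to $x$ to obtain $\tilde x$, and use the objective $f_{17N}$. The constraints are $Ax=b$, equality of all new blocks, and $\|\tilde x\|^2=36N$.

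Completing the square gives
\[
\frac\rho2\|\tilde x\|^2+\frac1{2\omega}\big(\|\tilde x\|^2-36N\big)^2
=\frac1{2\omega}\Big(\|\tilde x\|^2-36N+\frac{\rho\omega}2\Big)^2+\text{const}.
\]
Hence $\phi=\|Ax-b\|^2/(2\omega)+\Psi(\tilde x)+\text{const}$ with $\Psi\ge0$. The function $\Psi$ vanishes exactly when all blocks lie in $E_\tau$, the new blocks are equal, and $\|\tilde x\|^2=36N-\rho\omega/2$. We claim that its zero set consists of $12$ disjoint analytic graphs over $E_\tau^N$.

A block lies in $E_\tau$ and has coordinate sum $a$ if and only if its elementary symmetric functions are $a$, $2\tau-1$ and $-a$. Equivalently, its coordinates are the three roots of
\[
\chi_a(X):=(X-a)(X^2-1)+2\tau X.
\]
Its squared norm is then $a^2+2-4\tau$. For $x\in E_\tau^N$, the norm condition on the new blocks therefore reads
\[
a^2=4\tau+\frac{4N-\rho\omega/2-\|x\|^2}{16N}.
\]
Since $(2-4\tau)N\le\|x\|^2<3N$, the right side lies in $(0,1/4)$. So there are two values of $a$, both analytic in $x$, and $|a|<1/2$.

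At the points $-1,-\frac34,\frac34,1$ the polynomial $\chi_a$ has the signs $-,+,-,+$, because $\frac14\cdot\frac7{16}>\frac32\tau$. It thus has three simple roots in $(-1,1)$, which can be ordered in six ways. This proves the claim.

Restricting the graphs to $M_\tau$ gives (a). For (b), lift the curve $x(s)$ of Theorem~\ref{thm:flat} to one graph. The set of global minimizers is again finite, and $\nabla\Psi=0$ along the lifted curve. So the proof of that theorem applies unchanged.
\end{pf}

\section{Final remarks}
For convex quadratic programs, the logarithmic barrier of the box turns a polyhedron of solutions into a single nondegenerate minimizer. For nonconvex ones it can turn a single solution into a manifold of arbitrary topology. Each dimension of such a manifold costs at least three variables.

For PPD-IPM, the nonsingularity assumed in the local analysis is justified for quadratic programs once $\rho$ lies below a positive threshold that depends on the data, on $\omega$ and on $\tau$. For quadratically constrained programs it has to be stated as a hypothesis.

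The examples are worst cases. By Sard's theorem, almost every linear perturbation of $f$ makes all stationary points nondegenerate for given parameters. Theorem~\ref{thm:univ} describes the global minimizers and does not exclude further local ones. We do not know whether its two copies can always be reduced to one, and we have not determined the base of the exponential in Theorem~\ref{thm:flat}.

\end{document}
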